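# On the Limits of Privacy Amplification by Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Roburin, Pinot and Scornet (2026) showed that missing values can strengthen the guarantee of a differentially private algorithm. Their bound for arbitrary algorithms gives no gain unless entire records disappear, and it is the same for data missing completely at random (MCAR) and missing at random (MAR). We determine how much more is possible when every record shows a fraction $\rho$ of its $d$ features, spread evenly across the population. For typical records of a population with independent features, *every* private algorithm is amplified. The optimal factor is of order $\sqrt\rho$ under MCAR, but only $\min(1,\rho\sqrt d)$ under MAR. A questionnaire in which each answer selects the next question attains the MAR bound, and it defeats amplification while revealing only $2\sqrt d$ features. The same example yields lower bounds for all mean estimators, including under standard differential privacy: with identical mask distributions, the sample complexity can be $\tilde\Theta(d^{1/2})$ under MCAR and $\tilde\Theta(d^{3/4})$ under MAR. When features take many values, no test on the observed data separates the two situations.

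## 1 Introduction

Differential privacy (DP) limits what a released statistic can reveal about one record (Dwork and Roth, 2014). The guarantee often improves when the algorithm sees only a secret random part of the data. This effect, called privacy amplification, is well understood when the curator draws that part independently of the data.

Surveys and medical files are incomplete before any curator intervenes, and their gaps are rarely independent of their content. An answer decides which question comes next, and a test result decides which test is ordered. Rubin's (1976) MAR condition allows such dependence on observed values, while MCAR excludes it. Roburin et al. (2026) brought these models into DP. They proved that a MAR process turns a budget $\epsilon$ into
$$\ln\big(1+p_*(e^\epsilon-1)\big),\tag{1}$$
where $p_*$ is the probability that a record is not entirely missing. When $p_*=1$, they obtain gains for Laplace and Gaussian mechanisms by showing that sparse records have smaller sensitivity. Neither argument uses the adversary's uncertainty about *which* features were observed. We ask how much that uncertainty is worth.

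### 1.1 Contributions

Suppose that each record shows $k=\rho d$ features and that each feature is observed in a fraction $\rho$ of the population. Our results are the following.

**1. Amplification of every DP algorithm when $p_*=1$.** Bound (1) cannot be improved for worst-case records. In Section 3, we show that for typical records of a product population, $p_*$ can be replaced by $O(\sqrt{\rho L})$ under MCAR and by $O(\sqrt{k\rho L})$ under MAR. The cost is an additive term that is exponentially small in $L$.

**2. Matching examples, and a threshold at $\sqrt d$ observed features.** We construct an MCAR, a MAR and an MNAR (missing not at random) process with the same mask distribution. One Laplace mechanism then shows that both factors are optimal, including their dependence on $L$. Thus MCAR guarantees a vanishing factor whenever $k=o(d)$, whereas MAR does so only when $k=o(\sqrt d)$.

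**3. Lower bounds for every estimator.** In Section 4, we determine the sample complexity of private mean estimation under the three processes, up to logarithms, both for typical records and for standard DP. Under the MAR process and standard DP, no estimator improves on sensitivity reduction by more than a logarithmic factor. Under MCAR, the improvement can reach $1/\sqrt\rho$. We also show that this better rate cannot be certified from the observed data, which limits the diagnostic procedures that Roburin et al. propose as future work.

### 1.2 Closely related work

Before Roburin et al. (2026), Mohapatra et al. (2024) related MCAR data to record subsampling, whose tight analysis is due to Balle et al. (2018). Data-dependent selection of whole records can weaken privacy (Bun et al., 2022; Miranda-Pascual et al., 2026). Hidden, data-independent selection of coordinates or iterations amplifies Gaussian and composed mechanisms (Chen et al., 2023; Feldman and Shenfeld, 2025; Dong and Özgür, 2026). Our MCAR estimation rate is an instance of that known effect and serves only as a baseline. To our knowledge, earlier work neither gives feature-level amplification for arbitrary DP algorithms nor separates MCAR from MAR at a fixed mask distribution.

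Several of our tools come from query complexity. Benjamini, Schramm and Wilson (2005) proved that $d^{-1/2}$ is the smallest rate at which bits can be read while approximately evaluating a balanced Boolean function. Their coalescing paths and their collision argument are the origin of our MAR example and of its threshold. Our MCAR concentration bound is the read-$k$ inequality (Finner, 1992; Gavinsky et al., 2015). Our MAR bound estimates moments through repeated runs, as in non-uniform cryptography (Gravin et al., 2021), where an analogous gap separates adaptive from non-adaptive attacks (Corrigan-Gibbs and Kogan, 2018; Dinur et al., 2025). We carry this out for all MAR processes, which need not come from decision trees. Finally, Section 4 builds on the fingerprinting method (Bun et al., 2014, 2017; Dwork et al., 2015).

## 2 Privacy of typical records with missing data

**Preliminary notations.** Records lie in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$, where each $\mathcal Z_j\subset[-1,1]$ is finite. No constant depends on the sizes of these sets. For $M\subseteq[d]$, we write $z^{(M)}$ for the subvector indexed by $M$. For output densities $f,f'$ and $\alpha\ge1$, let $D_\alpha(f\|f')=\int(f-\alpha f')_+$. An algorithm is $(\epsilon,\delta)$-DP if $D_{e^\epsilon}\le\delta$ for its outputs on any two datasets that differ in one row.

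### 2.1 Missing data processes

We use the model of Roburin et al. and identify a mask with its set $M$ of *observed* features. A process $\mathcal D$ gives a record $z$ the mask $M$ with probability $\pi_M(z)$, independently across rows. The algorithm receives the *view* $X=(M,z^{(M)})$ of each row.

The process is MCAR if every $\pi_M$ is constant, MAR if every $\pi_M(z)$ depends only on $z^{(M)}$, and MNAR otherwise. For an algorithm $\mathcal A$ on incomplete datasets, $\mathcal A_{\mathcal D}$ first masks a complete dataset and then runs $\mathcal A$.

A *population* is a product distribution $P$ on $\mathcal Z$.

**Assumption 2.1.** When the record is drawn from $P$, its mask satisfies $|M|\le k$ almost surely, and $\mathbb P[j\in M]\le\rho$ for every $j\in[d]$.

For $k=\rho d$, the first condition is the bounded-observation assumption of Roburin et al. The second excludes a feature that is always observed, which is their example of no amplification. Both concern only the distribution of the masks.

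### 2.2 Worst-case and typical records

For worst-case records, (1) is already exact for every MAR process, as it is for subsampling (Balle et al., 2018). To see this, let each feature take both signs. Release the number of rows showing a positive entry, plus Laplace noise of scale $1/\epsilon$. Start from an all-negative dataset and make one row all-positive. The probability of $[1,\infty)$ is then multiplied by exactly $1+p_*(e^\epsilon-1)$.

A better bound for all algorithms must therefore allow exceptional records.

**Definition 2.2.** $\mathcal A_{\mathcal D}$ is *$(\epsilon,\delta)$-private for $P$-typical records* if, for every row $i$ and all values $\underline z_{-i}$ of the other rows,
$$\mathbb E\,D_{e^\epsilon}\big(\mathcal A_{\mathcal D}(\underline z_{-i},Z)\,\big\|\,\mathcal A_{\mathcal D}(\underline z_{-i},Z')\big)\le\delta,$$
where $Z,Z'$ are independent with law $P$.

This variant of random DP (Hall et al., 2013) is implied by $(\epsilon,\delta)$-DP. It controls membership inference in the usual product model of tracing attacks (Dwork et al., 2015). An adversary who knows the complete target record and all other rows has a true positive rate of at most $e^\epsilon$ times its false positive rate, plus $\delta$. Without missingness, the relaxation alone gives no generic gain, as a noisy count of one balanced feature shows.

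## 3 Optimal amplification for generic DP algorithms

For $L\ge1$, define the amplification factor
$$\tau=\min\big(1,\sqrt{VL}\big),\qquad V=\begin{cases}\rho&\text{under MCAR},\\ \min(1,k\rho)&\text{under MAR},\\ 1&\text{under MNAR}.\end{cases}\tag{2}$$
The results of this section are proved in Appendix B.

**Theorem 3.1.** *Let $\mathcal D$ and $P$ satisfy Assumption 2.1, and let $L\ge1$.*

1. *If $\mathcal A$ is $(\epsilon,0)$-DP, then $\mathcal A_{\mathcal D}$ is $(\ln(1+\eta),\,\eta e^{-L})$-private for $P$-typical records, with $\eta=4\tau(e^\epsilon-1)$.*
2. *If $\mathcal A$ is $(\epsilon,\delta)$-DP, then $\mathcal A_{\mathcal D}$ is $(\ln(1+\eta),\,\eta e^{-L}+2\delta)$-private for $P$-typical records, with $\eta=4\tau(e^{2\epsilon}-1)$.*

The algorithm is unchanged, and it needs no knowledge of $P$ or $\mathcal D$.

### 3.1 Three processes with the same mask distribution

Let $k,H\ge2$, $d=kH$ and $\rho=1/H$. Arrange the features in $k$ groups of $H$, writing $j=(b,u)$ for position $u$ of group $b$.

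Fix a multiple $Q$ of $H$. Feature $j$ takes the value $s_ja_j/Q$, where $s_j\in\{\pm1\}$ is its *sign* and $a_j\in[Q]$ is its *tag*. Fix any *routing maps* $r_j:[Q]\to[H]$ whose fibers all have size $Q/H$. We call $r_j(a_j)$ the *pointer* of feature $j$.

For $\theta\in[-1,1]^d$, the population $P_\theta$ has independent signs and tags, with uniform tags and $\mathbb Es_j=\theta_j$. Its pointers are therefore independent and uniform.

Each of the following processes reveals one feature $(b,u_b)$ in every group.

- **$\mathcal D_{\rm MCAR}$.** The positions $u_1,\dots,u_k$ are independent and uniform.
- **$\mathcal D_{\rm MAR}$.** The position $u_1$ is uniform, and $u_{b+1}$ is the pointer of $(b,u_b)$.
- **$\mathcal D_{\rm MNAR}$.** The position $u_b$ is the pointer of $(b,1)$, whether or not that feature is observed.

The second process is a questionnaire with skip logic. It is MAR because the probability of a path, which is $1/H$ or $0$, is determined by the pointers on that path. Under every $P_\theta$, all three processes produce a uniform element of $[H]^k$. They all have $p_*=1$ and satisfy Assumption 2.1.

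Let $\mathcal A^0$ release the number of rows showing a positive entry in group $k$, plus Laplace noise of scale $1/\epsilon$. This algorithm is $(\epsilon,0)$-DP.

**Theorem 3.2.** *Let $\mathcal D$ be any of the three processes, let $L\ge10$, and let $\tau$ be the corresponding factor in (2). Then $\mathcal A^0_{\mathcal D}$ is not $(\ln(1+\eta),\,\eta e^{-L})$-private for $P_0$-typical records, with*
$$\eta=\tau(1-e^{-\epsilon})/64.$$
*Moreover, let $\mathcal D=\mathcal D_{\rm MNAR}$, or let $\mathcal D=\mathcal D_{\rm MAR}$ and $k\ge2\sqrt d$. Then $(\epsilon',\delta')$-privacy for $P_0$-typical records requires $\delta'\ge(1-e^{\epsilon'-\epsilon})/32$.*

### 3.2 Interpretation for MCAR and MAR

For $\epsilon\le1$, the two theorems determine the best factor up to a universal constant. When $k=\rho d$, it is $\min(1,\sqrt{\rho L})$ under MCAR and $\min(1,\rho\sqrt{dL})$ under MAR. At $k=2\sqrt d$, MCAR multiplies every budget by $O(d^{-1/4}\sqrt L)$. A MAR process with the same mask distribution may not reduce it by even one percent, unless $\delta'$ is of order $\epsilon$.

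The reason is that two paths through the same record merge as soon as they meet. Only about $1+d/k^2$ features of the last group can be observed for a given person. These features vary from person to person, so the masks are uniform across the population. An adversary who knows the record nevertheless knows where to look.

## 4 Limits of amplification for mean estimation

Theorem 3.2 concerns one mechanism. A mechanism designed for $\mathcal D_{\rm MAR}$ might still recover the MCAR gain, for instance by discarding or reweighting entries. We now rule this out. Proofs are in Appendix C.

### 4.1 Sample complexity under the three processes

An *estimator* is any algorithm $\mathcal A$ that maps $n$ views to a vector $Y\in[-1,1]^d$. It may depend on the process, including its routing maps, and it need not be DP itself. We call it *accurate* if $\mathbb E(Y_j-\theta_j)^2\le1/6$ for all $j$ and $\theta$ when the complete rows are i.i.d. from $P_\theta$.

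We require $\mathcal A_{\mathcal D}$ to be either $(\epsilon,\delta)$-private for $P_\theta$-typical records for every $\theta$, or $(\epsilon,\delta)$-DP. The second requirement is exactly that of Roburin et al.

| Process | Typical records | Standard DP |
|---|---|---|
| $\mathcal D_{\rm MCAR}$ | $\dfrac dk+\dfrac{\sqrt d}{\epsilon}$ | $\dfrac dk+\dfrac{\sqrt d}{\epsilon}$ |
| $\mathcal D_{\rm MAR}$ | $\dfrac d{\sqrt k}+\dfrac{\sqrt{d\min(k,d/k)}}{\epsilon}$ | $\dfrac d{\epsilon\sqrt k}$ |
| $\mathcal D_{\rm MNAR}$ | $\dfrac d{\epsilon\sqrt k}$ | $\dfrac d{\epsilon\sqrt k}$ |

**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. Let $n^\star$ be the entry of the table for the chosen process and privacy requirement. There are universal constants $c,C>0$ such that the following hold.*

1. *If $\delta\le1/(200n)$, every accurate private estimator has $n\ge cn^\star$. In the MAR entry for typical records, the term $d/\sqrt k$ is here divided by $\sqrt{\ln(2H)}$.*
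2. *If $n\ge Cn^\star\ln^{3/2}(d/\delta)$, a Gaussian mechanism is accurate and private.*

The rate $d/(\epsilon\sqrt k)$ is reached by calibrating the noise to the sensitivity of a row with $k$ observed features, with no use of mask randomness. Under $\mathcal D_{\rm MAR}$ and standard DP, sensitivity reduction therefore accounts for all the available gain, up to logarithms.

For $k=\sqrt d$ and $\epsilon=1$, the MCAR and MAR rates are $d^{1/2}$ and $d^{3/4}$ under either requirement. For $\epsilon\le d^{-1/2}$, the MAR rate for typical records *increases* with $k$ until $k=\sqrt d$. In that range, the loss of secrecy caused by a longer questionnaire outweighs its extra information.

### 4.2 The MCAR gain cannot be certified

One could try to test for MCAR (Little, 1988) and claim the stronger guarantee only when the test accepts. This fails when the features take many values.

**Proposition 4.2.** *Fix $\theta$ and any randomized test based on $n$ views of i.i.d. rows from $P_\theta$. There are routing maps for which*
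$$\mathbb P_{\mathcal D_{\rm MAR}}[\text{accept}]\ \ge\ \mathbb P_{\mathcal D_{\rm MCAR}}[\text{accept}]-kn^2/Q .$$

Theorems 3.2 and 4.1 hold for all routing maps and for arbitrarily large $Q$. Hence a curator who assumes only MAR cannot use the data to justify a factor of smaller order than the MAR factor in (2), even when the true process is $\mathcal D_{\rm MCAR}$.

## 5 Limitations & future work

First, Theorem 3.1 protects typical records, and Section 2.2 shows that this restriction is necessary. Some independence between features is also necessary: if all features are copies of one sign, any nonempty view reveals the whole record. Remark B.2 covers local dependence, but we do not know the optimal factor for more general populations.

Second, we have not optimized the constants, and logarithmic gaps remain in Theorem 4.1. Proposition 4.2 also uses irregular routing maps. It would be useful to know which smoothness conditions on $\pi_M$ make the MCAR gain certifiable.

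## A Tools

**Divergences.** It follows from its definition that $D_\alpha$ is jointly convex and that, for $0\le h\le B$,
$$\int hf\le\alpha\int hf'+B\,D_\alpha(f\|f'),\qquad D_{\alpha^2}(f\|f'')\le D_\alpha(f\|f')+\alpha D_\alpha(f'\|f'').\tag{3}$$

**Finner's inequality (Finner, 1992).** Let $Z$ have independent coordinates and let $h_M\ge0$ be functions of $Z^{(M)}$. If $c_M\ge0$ and $\sum_{M\ni j}c_M\le1$ for all $j$, then $\mathbb E\prod_Mh_M^{c_M}\le\prod_M(\mathbb Eh_M)^{c_M}$.

**Gaussian mechanism and composition (Dwork and Roth, 2014, Theorems A.1 and 3.20).** Let $L\ge1$ and $\epsilon_0\in(0,1)$. Gaussian noise of standard deviation $2\Delta\sqrt L/\epsilon_0$ makes a query of $\ell_2$ sensitivity $\Delta$ satisfy $(\epsilon_0,e^{-L})$-DP. Furthermore, $k$ independent $(\epsilon_0,\delta_0)$-DP releases are jointly
$$\big(\epsilon_0\sqrt{2kL}+k\epsilon_0(e^{\epsilon_0}-1),\ k\delta_0+e^{-L}\big)\text{-DP}.$$

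We also need a standard anti-concentration bound.

**Lemma A.1.** *Let $\bar s$ be the average of $m$ independent fair signs, and let $\ell\ge5$. Then $\mathbb P\big[\bar s\ge\frac14\min(1,\sqrt{\ell/m})\big]\ge e^{-\ell}/4$.*

*Proof.* If $\ell>m$, use $\mathbb P[\bar s=1]=2^{-m}$. Otherwise put $\lambda=\sqrt{\ell/m}\le1$ and $W=e^{\lambda m\bar s}$. Then
$$(\mathbb EW)^2/\mathbb EW^2=(1+\tanh^2\lambda)^{-m}\ge e^{-\ell}.$$
By the Paley–Zygmund inequality, $W\ge\mathbb EW/2$ with probability at least $e^{-\ell}/4$. Since $\ln\cosh\lambda\ge\lambda^2/2-\lambda^4/12\ge5\lambda^2/12$, this event implies $\lambda m\bar s\ge5\ell/12-\ln2\ge\ell/4$. That is, $\bar s\ge\lambda/4$. ∎

## B Proofs of Section 3

### B.1 Concentration of averaged views

**Lemma B.1.** *Grant Assumption 2.1. Let $g$ map views to $[0,1]$, and set $\phi(z)=\mathbb E[g(X)\mid Z=z]$ and $\mu=\mathbb E\phi(Z)$, where $Z\sim P$. Then*
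$$\mathbb Ee^{\lambda(\phi(Z)-\mu)}\le e^{2V\lambda^2}\quad\text{for all }\lambda\in\mathbb R.\tag{4}$$
*Consequently, for $t=4\tau$ and independent $Z,Z'\sim P$,*
$$\mathbb E\big(\phi(Z)-\phi(Z')-t\big)_+\le te^{-L}.\tag{5}$$

*Proof.* If $V=1$, then (4) follows from Hoeffding's lemma. Replacing $g$ by $1-g$, we may also assume $\lambda\ge0$.

**I) MCAR.** Write $g_M=g(M,Z^{(M)})$, so that $\phi(Z)=\sum_M\pi_Mg_M$. Apply Finner's inequality with $c_M=\pi_M/\rho$ and $h_M=e^{\lambda\rho(g_M-\mathbb Eg_M)}$. Hoeffding's lemma gives $\mathbb Eh_M\le e^{\lambda^2\rho^2/8}$, so the left side of (4) is at most $e^{\lambda^2\rho/8}$.

**II) MAR.** Put $\kappa=k\rho$. Let $X_1,X_2,\dots$ be conditionally independent views of the same record $Z$, with masks $M_1,M_2,\dots$. Condition on $X_1,\dots,X_l$, and let $U=M_1\cup\dots\cup M_l$.

By MAR, the likelihood of these views depends only on $Z^{(U)}$. The features outside $U$ therefore keep their original product law. For a mask $M$ disjoint from $U$, the function $\pi_M$ depends only on those features. Hence *every view whose mask avoids $U$ has the same conditional probability of being $X_{l+1}$ as its unconditional probability*.

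By taking complements, the remaining views also have the same total probability under both laws. By Assumption 2.1, that total is at most $\rho|U|\le l\kappa$. It follows that
$$\mathbb E[g(X_{l+1})\mid X_1,\dots,X_l]\le\mu+l\kappa .$$
Since $g\ge0$, we obtain for every integer $r\ge1$
$$\mathbb E\phi(Z)^r=\mathbb E\prod_{l=1}^rg(X_l)\le\prod_{l=0}^{r-1}(\mu+l\kappa).$$
For $\lambda\kappa\le1/2$, the binomial series and the bound $-\ln(1-x)\le x+x^2$ on $[0,1/2]$ give
$$\mathbb Ee^{\lambda\phi(Z)}\le(1-\lambda\kappa)^{-\mu/\kappa}\le e^{\lambda\mu+\kappa\lambda^2}.$$
For $\lambda\kappa>1/2$, we have $\lambda(\phi-\mu)\le\lambda\le2\kappa\lambda^2$. This proves (4).

**III) Tail bound.** If $t\ge1$, the left side of (5) is zero. Otherwise $t=4\sqrt{VL}$. By (4) and Chernoff's bound, $\mathbb P[\phi(Z)-\phi(Z')>x]\le e^{-x^2/(16V)}$ for $x>0$. Integrating over $x\ge t$ gives at most $(8V/t)e^{-L}=te^{-L}/(2L)$. ∎

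### B.2 Proof of Theorem 3.1

Fix $i$ and $\underline z_{-i}$. Let $f_x$ be the output density when row $i$ has view $x$ and the other rows are masked by $\mathcal D$. There are finitely many views, so a common dominating measure exists. Independence across rows and convexity give $D_{e^\epsilon}(f_x\|f_{x'})\le\delta$ for all $x,x'$. The output density for the complete record $z$ is $f_z=\mathbb E[f_X\mid Z=z]$. Put $t=4\tau$.

**I) Pure DP.** Let $\underline f=\min_xf_x$. Then $\int\underline f\le1$ and $\underline f\le f_x\le e^\epsilon\underline f$ almost everywhere. We can therefore write
$$f_x(y)=\underline f(y)\big(1+(e^\epsilon-1)g_y(x)\big),\qquad g_y(x)\in[0,1].$$
Let $\phi_y$ correspond to $g_y$ as in Lemma B.1. Since $f_{z'}\ge\underline f$ and $\eta=t(e^\epsilon-1)$,
$$f_z(y)-(1+\eta)f_{z'}(y)\le\underline f(y)(e^\epsilon-1)\big(\phi_y(z)-\phi_y(z')-t\big).$$
Take positive parts, average over $Z,Z'$ using (5), and integrate over $y$. This gives $\mathbb ED_{1+\eta}(f_Z\|f_{Z'})\le\eta e^{-L}$.

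**II) Approximate DP.** If $1+\eta>e^\epsilon$, convexity already bounds the divergence by $\delta$. Otherwise fix a view $x_0$ and set $\underline f=e^{-\epsilon}f_{x_0}$. Let $\bar f_x$ be $f_x$ clipped pointwise to $[\underline f,e^{2\epsilon}\underline f]$. The DP inequalities between $x$ and $x_0$ give
$$\int(f_x-\bar f_x)_+\le\delta,\qquad\int(\bar f_x-f_x)_+\le e^{-\epsilon}\delta .$$
With $\bar f_z=\mathbb E[\bar f_X\mid Z=z]$, we get
$$D_{1+\eta}(f_z\|f_{z'})\le\int\big(\bar f_z-(1+\eta)\bar f_{z'}\big)_++\delta+(1+\eta)e^{-\epsilon}\delta.$$
The last two terms sum to at most $2\delta$. Step I used only the pointwise bounds and $\int\underline f\le1$. It therefore applies to $\bar f_x$ with $2\epsilon$ in place of $\epsilon$, and bounds the mean of the first term by $\eta e^{-L}$. ∎

**Remark B.2.** Suppose each feature is a function of at most $\Delta$ variables from a family of independent, finite-valued latent variables, and each latent variable affects at most $\Delta$ features. Replace a mask by the set of latent variables behind it. Merge masks that give the same set, averaging $g$ with weights $\pi_M$. This preserves $\phi$ and the MCAR or MAR property. Theorem 3.1 thus holds with $(k\Delta,\rho\Delta)$ in place of $(k,\rho)$.

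### B.3 Coalescence of the questionnaire

Call a feature *reachable* for a record if it is observed with positive probability. Under all three processes, this depends only on the tags. Let $N_b$ be the number of reachable features in group $b$.

**Lemma B.3.** *Under $\mathcal D_{\rm MAR}$ with uniform tags, $\mathbb E[N_b-1]\le2H/(b+1)$.*

*Proof.* We have $N_1=H$. Given the earlier groups, $N_{b+1}$ is the number of distinct values among $N_b$ independent uniform pointers. Its conditional mean is thus $H(1-(1-1/H)^{N_b})$. For $T_b=(N_b-1)/(H-1)$, this reads
$$\mathbb E[T_{b+1}\mid T_b]=1-(1-1/H)^{(H-1)T_b}\le1-e^{-T_b},$$
because $(1-1/H)^{H-1}\ge1/e$. Put $y_b=\mathbb ET_b$. Jensen's inequality gives $y_{b+1}\le1-e^{-y_b}\le2y_b/(2+y_b)$. Since $y_1=1$, induction yields $y_b\le2/(b+1)$. ∎

### B.4 Proof of Theorem 3.2

**I) Reduction to one row.** Give every other row only negative signs, so that these rows contribute zero to the count. Let $\phi(z)$ be the probability that the target row contributes one. The event $S=[1,\infty)$ has probability
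$$\tfrac12\big(e^{-\epsilon}+(1-e^{-\epsilon})\phi(z)\big)\le\tfrac12 .$$
With $t=\tau/64$ and $\eta=t(1-e^{-\epsilon})$, testing on $S$ gives
$$D_{1+\eta}(f_z\|f_{z'})\ge\tfrac12(1-e^{-\epsilon})\big(\phi(z)-\phi(z')-t\big)_+.\tag{6}$$

**II) Fluctuations of $\phi$.** We have $\phi(z)=\frac12+\frac12\sum_uw_us_{(k,u)}$, where $w$ is the law of $u_k$ given the tags. The vector $w$ has $N_k$ nonzero entries and is independent of the signs.

Set $m=H$ for MCAR, $m=\lceil4H/k\rceil$ for MAR, and $m=1$ for MNAR. In each case $m\le5/V$ and $\mathbb P[N_k\le m]\ge1/2$. For MAR, the latter follows from Lemma B.3 and Markov's inequality.

The function $w\mapsto\mathbb E(\frac12\sum_{u\le m}w_us_u-t)_+$ is convex and symmetric on the simplex, so it is smallest at uniform weights. Apply Jensen's inequality in $Z'$, using $\mathbb E\phi(Z')=1/2$. Then restrict to $N_k\le m$, padding $w$ with zeros. This gives
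$$\mathbb E\big(\phi(Z)-\phi(Z')-t\big)_+\ge\tfrac12\,\mathbb E(\bar s/2-t)_+,$$
where $\bar s$ is the average of $m$ fair signs.

Apply Lemma A.1 with $\ell=L/2$. Since $\min(1,\sqrt{\ell/m})\ge\tau/\sqrt{10}\ge\tau/4$, we have $\bar s/2\ge2t$ with probability at least $e^{-L/2}/4$. By (6),
$$\mathbb ED_{1+\eta}(f_Z\|f_{Z'})\ge\eta e^{-L/2}/16>\eta e^{-L}.$$

**III) No amplification above the threshold.** The condition $k\ge2\sqrt d$ means $k\ge4H$. In both cases of the second claim we thus have $m=1$, so $\mathbb P[N_k=1]\ge1/2$. It follows that $\phi(Z)=1$ and $\phi(Z')=0$ with probability at least $1/16$. For these pairs, testing on $S$ gives $D_{e^{\epsilon'}}\ge(1-e^{\epsilon'-\epsilon})/2$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1: lower bounds

*Sketch of proof.* Accuracy forces a total correlation of order $d$ between the output and the signs. All of it comes from reachable features. An adversary who sums only over those features keeps the correlation and removes most of the variance. Under standard DP, we may also choose records whose paths merge after one step, without changing the law of what the estimator sees.

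*Proof.* Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw i.i.d. rows $Z_i$ whose signs $s_{ij}$ are as in $P_\theta$. Their tags are independent of $\theta$ and of the signs, with a law $\nu$ under which a view has the same distribution as under $P_\theta$. The accuracy guarantee therefore applies. We take $\nu$ uniform except in one case, which concerns standard DP.

Let $Y$ be the output. Let $Y^{(i)}$ be the output of a fresh run in which $Z_i$ is replaced by a conditionally independent copy. By (3), for any $h$ with values in $[0,B]$,
$$\mathbb Eh(\theta,Z_i,Y)\le e^\epsilon\,\mathbb Eh(\theta,Z_i,Y^{(i)})+B\delta.\tag{7}$$
The same holds with $Y$ and $Y^{(i)}$ exchanged, because the row and its copy are exchangeable. For uniform $\nu$, both inequalities need only privacy for typical records.

**I) Accuracy forces correlation.** Put $\xi_{ij}(y)=(y_j-\theta_j)(s_{ij}-\theta_j)$ and $G(p)=\mathbb E[Y_j\mid\theta_j=p]$. Differentiating the likelihood $\prod_i(1+ps_{ij})/2$ gives
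$$\mathbb E\Big[\sum_i\xi_{ij}(Y)\,\Big|\,\theta_j=p\Big]=(1-p^2)G'(p).$$
Integration by parts then yields the usual fingerprinting bound
$$\sum_i\mathbb E\xi_{ij}(Y)=\mathbb E[2\theta_jY_j]\ge\mathbb E\theta_j^2-\mathbb E(Y_j-\theta_j)^2\ge\tfrac16 .$$

The masks $M_i$ do not depend on the signs. Given $\theta$, the tags and the masks, an unobserved sign $s_{ij}$ is therefore independent of $Y$ and has mean $\theta_j$. Such signs contribute zero. Hence, for a fixed set $J\subseteq[d]$ and any sets $C_i$ determined by the tags and masks with $M_i\cap J\subseteq C_i\subseteq J$,
$$\sum_i\mathbb E\sum_{j\in C_i}\xi_{ij}(Y)\ge|J|/6.\tag{8}$$

**II) Privacy limits correlation.** Let $J$ be the union of the groups $b>k/2$, so that $|J|\ge d/2$. Let $C_i$ be the set of features of $J$ that are reachable for $Z_i$. Put $\Lambda_i(y)=\sum_{j\in C_i}\xi_{ij}(y)$, so that $|\Lambda_i|\le4d$, and put $R=\mathbb E|C_i|$.

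Given $\theta$, $Y^{(i)}$ and the tags of $Z_i$, the terms of $\Lambda_i(Y^{(i)})$ are independent and centered, with variances at most $4$. The positive and negative parts of $\Lambda_i(Y^{(i)})$ thus have the same mean, which is at most $\sqrt R$. Apply (7) to the positive part and its reverse to the negative part:
$$\mathbb E\Lambda_i(Y)\le(e^\epsilon-e^{-\epsilon})\sqrt R+8d\delta\le3\epsilon\sqrt R+8d\delta .$$
By (8) and $n\delta\le1/200$, we get $d/12\le3n\epsilon\sqrt R+d/25$. Therefore
$$n\ge\frac d{70\,\epsilon\sqrt R}.\tag{9}$$

**III) Counting reachable features.** For $\mathcal D_{\rm MCAR}$ we have $R\le d$, and for $\mathcal D_{\rm MNAR}$ we have $R\le k$. For $\mathcal D_{\rm MAR}$ with uniform tags, Lemma B.3 gives
$$R\le\sum_{b>k/2}\Big(1+\frac{2H}{b+1}\Big)\le k+2H\le\frac{3d}{\min(k,H)}.$$

For $\mathcal D_{\rm MAR}$ under standard DP, let $\nu$ be the uniform law conditioned on all pointers of group $1$ being equal. Each individual tag of group $1$ remains uniform, because the routing maps have equal fibers. The other groups are unaffected. A view contains only one feature of group $1$, chosen independently of the record, so its law is unchanged. Now $N_b=1$ for all $b\ge2$, and hence $R\le k$.

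Substituting these bounds into (9) gives every term of the table that involves $\epsilon$.

**IV) The remaining terms.** Feature $j$ is missing from every row with probability at least $1-n/H$. Conditionally on this event, $\theta_j$ is uniform and independent of $Y$, so the mean squared error is at least $1/3$. Accuracy therefore forces $n\ge H/2=d/(2k)$.

Finally, consider $\mathcal D_{\rm MAR}$ with uniform tags. The mask of $Z_i$ is one of $H$ paths $\Gamma_1,\dots,\Gamma_H$ determined by its tags. Set
$$h(\theta,Z_i,y)=\max_{u\in[H]}\Big|\sum_{j\in\Gamma_u}\xi_{ij}(y)\Big|\in[0,4k].$$
At $y=Y^{(i)}$, under the conditioning of Step II, each sum is sub-Gaussian with variance proxy $4k$ by Hoeffding's lemma. Thus $\mathbb Eh(\theta,Z_i,Y^{(i)})\le\sqrt{8k\ln(2H)}$. Use (8) with $J=[d]$ and $C_i=M_i$, followed by (7):
$$d/6\le ne\sqrt{8k\ln(2H)}+4kn\delta .$$
Since $4kn\delta\le d/100$, this gives $n\ge cd/\sqrt{k\ln(2H)}$. ∎

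### C.2 Proof of Theorem 4.1: upper bounds

Let $x_i\in\{-1,0,1\}^d$ contain the observed signs of row $i$, with zeros elsewhere. To define the estimator on all incomplete datasets, set to zero any group with several observed features. Release
$$\frac Hn\Big(\sum_ix_i+\mathcal N(0,\sigma^2I_d)\Big),$$
clipped to $[-1,1]^d$.

Under all three processes, each feature is observed with probability $1/H$, independently of the signs. The mean squared error of each coordinate is thus at most $H/n+H^2\sigma^2/n^2$. The estimator is accurate once $n\ge12H+4H\sigma$.

It remains to choose $\sigma$. Put $L=\ln(13d/\delta)$.

**I) The entries $d/(\epsilon\sqrt k)$.** The sum has $\ell_2$ sensitivity at most $2\sqrt k$. With $\sigma=8\sqrt{kL}/\epsilon$, the algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP. By convexity, so is $\mathcal A_{\mathcal D}$. Here $H\sigma=8d\sqrt L/(\epsilon\sqrt k)$.

**II) MAR, typical records.** Take $\epsilon_0=\min(1/2,\epsilon/(16\tau))$ and $\sigma=4\sqrt{kL}/\epsilon_0$, so that $\mathcal A$ is $(\epsilon_0,e^{-L})$-DP. Since $4\tau(e^{2\epsilon_0}-1)\le16\tau\epsilon_0\le\epsilon$, Theorem 3.1 gives $(\epsilon,3e^{-L})$-privacy for $P_\theta$-typical records, for every $\theta$. Moreover,
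$$H\sigma=O\big(H\sqrt{kL}+LH\sqrt{kV}/\epsilon\big),\qquad H\sqrt{kV}=\sqrt{d\min(k,H)} .$$

**III) MCAR, standard DP.** Consider one group of one row, with signs $s\in\{\pm1\}^H$. Let $W_s$ be the law of $s_ue_u+\mathcal N(0,\sigma^2I_H)$, where $u$ is uniform and $e_u$ is the $u$-th basis vector. Set
$$\epsilon_1=\frac{\epsilon}{8\sqrt{kL}},\qquad\tau=\min\big(1,\sqrt{L/H}\big),\qquad\epsilon_0=\min\Big(\frac12,\frac{\epsilon_1}{16\tau}\Big),\qquad\sigma=\frac{4\sqrt L}{\epsilon_0}.$$
As in Step II, Theorem 3.1 gives $\mathbb ED_{e^{\epsilon_1}}(W_S\|W_{S'})\le3e^{-L}$ for independent uniform sign vectors $S,S'$.

By reflecting coordinates, $D_{e^{\epsilon_1}}(W_s\|W_{s'})$ depends only on the coordinatewise product of $s$ and $s'$. The same expectation bound therefore holds when either argument is fixed. Applying (3) through $W_S$ and averaging over $S$ yields
$$D_{e^{2\epsilon_1}}(W_s\|W_{s'})\le12e^{-L}\quad\text{for all }s,s'.$$

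The $k$ groups are masked independently. By composition, the noisy vector of one row is $(\epsilon,(12k+1)e^{-L})$-DP, and hence $(\epsilon,\delta)$-DP. Adding the other rows is independent post-processing. Finally, $H\sigma=O(H\sqrt L+L^{3/2}\sqrt d/\epsilon)$. Since DP implies privacy for typical records, all six entries are covered. ∎

### C.3 Proof of Proposition 4.2

Identify positions with $\mathbb Z_H$ and tags with pairs $(v,q)\in\mathbb Z_H\times[Q/H]$. Set $r_j(v,q)=v+\omega_j(q)$, where the shifts $\omega_j(q)$ are independent and uniform in $\mathbb Z_H$. These maps have equal fibers for every $\omega$.

Generate the $n$ views under $\mathcal D_{\rm MAR}$ one entry at a time, drawing each shift when it is first needed. Until some pair $(j,q)$ is observed twice, each next position is uniform and independent of everything observed before it. We can therefore couple this experiment with $\mathcal D_{\rm MCAR}$ so that the two agree up to the first repetition.

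Under $\mathcal D_{\rm MCAR}$, two given rows show the same pair $(j,q)$ in a given group with probability $1/Q$. The total variation distance between the two observed datasets is thus at most $k\binom n2/Q$. The claimed inequality holds on average over $\omega$, and hence for some $\omega$. ∎
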